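# Simultaneous admissibility and the Stein phenomenon under divergence loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghosh, Mergel and Datta showed that the Baranchik estimators of a multivariate normal mean dominate the sample mean under all divergence losses at once. We ask whether some improvement on the sample mean can also be admissible under all these losses, or at least under two of them. It cannot. In every dimension, an estimator is admissible under two distinct divergence losses if and only if it is affine and admissible under squared error. Hence every nonaffine posterior mean, Strawderman's estimator included, is inadmissible under Bhattacharyya–Hellinger loss, and in three or more dimensions no minimax estimator is admissible under two of the losses. The proof rests on a characterization of the normal distribution by an equation between two cumulant functions. A predictive density admissible under two of the losses must ignore the data. A prior, on the other hand, can serve all the losses: in five or more dimensions, one Strawderman prior yields an admissible minimax Bayes estimator under each of them.

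*AMS subject classifications:* 62C15; 62C20; 62C07; 62E10

*Keywords:* Admissibility; Bhattacharyya–Hellinger loss; Complete class; Cumulant function; Loss robustness; Minimaxity

## 1. Introduction

Let $X\sim N(\theta,I_p)$; a known variance can always be scaled to one. Under squared error loss, $X$ is minimax, but it is inadmissible for $p\ge3$. Baranchik [1] gave a large class of dominating estimators, and Strawderman [19] found members of that class which are proper Bayes and admissible. Brown [4] showed that all admissible estimators are formal posterior means, and Cohen [9] identified the admissible linear ones.

Let $\phi_v$ be the $N(0,vI_p)$ pdf, and write $\phi=\phi_1$. For $0<\beta<1$, the divergence loss of a pdf $q$ offered for an independent $Y\sim N(\theta,\sigma^2I_p)$ is

$$
D_\beta(\theta,q)=\frac{1-\int\phi_{\sigma^2}^{1-\beta}(y-\theta)\,q^\beta(y)\,dy}{\beta(1-\beta)}. \tag{1.1}
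$$

The endpoints $D_0$ and $D_1$ are the Kullback–Leibler (KL) loss and its reverse. Taking $\sigma^2=1$ and $q=\phi(\cdot-a)$ gives the estimation loss

$$
L_\lambda(\theta,a)=\frac{1-\exp(-\lambda\|a-\theta\|^2/2)}{\lambda},\qquad L_0(\theta,a)=\tfrac12\|a-\theta\|^2, \tag{1.2}
$$

with $\lambda=\beta(1-\beta)$. Thus $\lambda=0$ is the KL loss, and $\lambda=1/4$ is a multiple of the Bhattacharyya–Hellinger (BH) loss. We index estimation losses by $\lambda$, since $\beta$ and $1-\beta$ give the same one. We allow all $\lambda\ge0$, since larger values occur when normal predictive densities are compared.

Ghosh, Mergel and Datta [11] discovered that Baranchik's dominance result holds under every $L_\lambda$, with conditions free of $\lambda$. Later dominance results for these and related losses include [13–15]. In their Remark 5, Ghosh et al. left undecided whether Strawderman's estimator remains the hierarchical Bayes estimator when $\lambda>0$.

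The objective of this paper is to find out whether admissibility shares the loss robustness of dominance. *Which estimators are admissible under more than one divergence loss?* One might expect many. Admissibility under a quadratic loss does not depend on the positive definite weight matrix (Shinozaki's lemma; see [17]), and Brown's heuristics [5] suggest that the form of the loss matters little. Also, the estimator is free to be Bayes against a different prior for each loss. Nevertheless, we show that only affine estimators qualify.

Section 2 collects preliminary results, and Section 3 finds the admissible affine estimators. Section 4 answers the question for estimation and for prediction. Section 5 treats Strawderman's prior, and Section 6 concludes. The longer proofs are in the Appendix.

The closest earlier results concern a single prior or an estimator already assumed linear. Rukhin [18] described the models and priors on the line whose Bayes estimator is the same for all even losses. Barnes et al. [2] studied the priors that make a Bayes estimator linear under power losses. Liu [16] asked whether one penalty function can reproduce the posterior means of a prior at two noise levels, and Theorem F.1 there derives normality from a set of noise levels with an accumulation point. Our key result, Theorem 4.1, needs just two losses (or two noise levels), allows two unrelated and possibly improper priors, and holds in every dimension. Its last step, from a zero-free entire function of order two to normality, is Cramér's classical device [10]. The new step is a gradient flow in $\mathbb C^p$ which rules out zeros.

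## 2. Some preliminary results

Estimators and predictive densities are nonrandomized, and rules that agree almost everywhere are identified. For $\lambda>0$, the risk of $\delta$ is $\{1-W(\theta,\delta)\}/\lambda$, where

$$
W(\theta,\delta)=E_\theta\exp\{-\lambda\|\delta(X)-\theta\|^2/2\}.
$$

By a *cumulant function* we mean $K=\log M$, where $M(w)=\int e^{w^T\theta}\nu(d\theta)$ is finite for all $w\in\mathbb R^p$ and $\nu$ is a nonzero positive measure. Such a $K$ is convex and real analytic. The function $M$ is entire on $\mathbb C^p$, and

$$
|M(\xi+i\eta)|\le M(\xi),\qquad \xi,\eta\in\mathbb R^p. \tag{2.1}
$$

For a prior $\pi$, let $K$ correspond to $\nu(d\theta)=e^{-(1+\lambda)\|\theta\|^2/2}\pi(d\theta)$. Then

$$
\Gamma_\pi(x,a):=\int e^{-\lambda\|a-\theta\|^2/2}\phi(x-\theta)\,\pi(d\theta)=\phi(x)e^{\psi(x,a)},\qquad
\psi(x,a)=K(x+\lambda a)-\frac\lambda2\|a\|^2. \tag{2.2}
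$$

Accordingly, for $\lambda>0$ we call $\delta$ *generalized Bayes under $L_\lambda$* if, for some cumulant function $K$, the value $\delta(x)$ maximizes $\psi(x,\cdot)$ for almost every $x$. For $\lambda=0$ the requirement is that $\delta=\nabla K$, the formal posterior mean. In both cases

$$
\delta(x)=\nabla K\{x+\lambda\delta(x)\}\quad\text{a.e.} \tag{2.3}
$$

Suppose that $\lambda>0$ and that $H(x)=\sup_a\psi(x,a)$ is attained for almost every $x$. Then $H$ is convex and finite a.e., hence finite everywhere. If $a$ is a maximizer at $x$, then $\psi(\cdot,a)$ touches $H$ from below at $x$, with gradient $\nabla K(x+\lambda a)=a$. Therefore

$$
\text{for almost every }x,\text{ the only maximizer of }\psi(x,\cdot)\text{ is }\nabla H(x). \tag{2.4}
$$

The first two lemmas are necessary conditions for admissibility. Their KL cases are due to Brown [4] and to Brown, George and Xu [7].

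**Lemma 2.1.** *Let $\lambda\ge0$. Every estimator admissible under $L_\lambda$ is generalized Bayes under $L_\lambda$.*

**Lemma 2.2.** *Let $0\le\beta\le1$, and let $q(y|x)$ be admissible under $D_\beta$. There is a measurable $h:\mathbb R^p\to\mathbb R^p$ such that, for almost every $x$, the function $y\mapsto\log\{q(y|x)/\phi_{\sigma^2}(y)\}$ has a finite convex version with gradient $h\{x+(1-\beta)y/\sigma^2\}$ a.e.*

For $\lambda>0$, put $v=1/(1+\lambda)$ and $s=1-v$. Completing the square gives

$$
e^{-\lambda\|a-\theta\|^2/2}\phi(x-\theta)=v^{p/2}e^{-\|z-x\|^2/(2s)}\phi_v(z-\theta),\qquad z=x+s(a-x). \tag{2.5}
$$

In particular $W(\theta,X)=v^{p/2}$. The identity also yields a bound on how far $X$ is from being Bayes.

**Lemma 2.3.** *Let $\lambda>0$, and let $\pi$ have density $f^2$, where $f$ is Lipschitz with compact support. Then, with $C$ depending only on $p$ and $\lambda$,*

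$$
\int\Big\{\sup_a\Gamma_\pi(x,a)-\Gamma_\pi(x,x)\Big\}dx\le C\int\|\nabla f\|^2 .
$$

The three lemmas are proved in the Appendix.

## 3. Admissibility of affine estimators

Let $\mathcal A$ be the class of estimators $\mu+A(X-\mu)$, where $\mu\in\mathbb R^p$ and $A$ is symmetric with eigenvalues in $[0,1]$, at most two of which equal 1.

**Theorem 3.1.** *For every $\lambda\ge0$, an affine estimator is admissible under $L_\lambda$ if and only if it belongs to $\mathcal A$.*

**Proof of Theorem 3.1.** Let $\delta(X)=AX+c$ be admissible. By Lemma 2.1 and (2.4), $\delta$ is the gradient of a convex function. After a rotation we may therefore take $A=\operatorname{diag}(a_i)$ with $a_i\ge0$. For $\lambda=0$, clearly $c_i=0$ whenever $a_i=1$, and a translation reduces both directions of the theorem to Cohen's result [9] for $c=0$.

For $\lambda>0$,

$$
W(\theta,\delta)=\prod_{i=1}^p(1+\lambda a_i^2)^{-1/2}\exp\left[-\frac{\lambda\{(a_i-1)\theta_i+c_i\}^2}{2(1+\lambda a_i^2)}\right].
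$$

If $a_i>1$, or if $a_i=1$ and $c_i\ne0$, then replacing the $i$th coordinate by $X_i$ increases its factor. If three of the $a_i$ equal 1, then using the James–Stein estimator in those coordinates increases their joint factor, by Theorems 5.1 and 5.2 of [11]. Hence $\delta\in\mathcal A$.

For the converse we use Blyth's method [3], with the cutoffs of Brown and Hwang [8]. After a translation and a rotation, $\delta(x)=(x',A''x'')$, where $x'\in\mathbb R^k$, $k\le2$, and $A''$ is diagonal with entries in $[0,1)$. Let $\pi_n$ be the product of $f_n^2(\theta')\,d\theta'$ and $N\{0,A''(I-A'')^{-1}\}$, where

$$
f_n(\theta')=\min\{1,(1-\log\|\theta'\|/\log n)_+\}.
$$

An empty block is omitted. We have $f_n\uparrow1$, and $\int\|\nabla f_n\|^2\to0$ because $k\le2$.

The function $\Gamma_{\pi_n}$ is a product of one factor for each block. The posterior of $\theta''$ is $N(A''x'',A'')$, so the second factor has its unique maximum at $A''x''$, and the integral of this maximum over $x''$ is at most 1. Lemma 2.3, applied to the first factor, gives

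$$
\int\Big\{\sup_a\Gamma_{\pi_n}(x,a)-\Gamma_{\pi_n}(x,\delta(x))\Big\}dx\to0. \tag{3.1}
$$

By (2.5), $\Gamma_{\pi_n}$ increases to a finite function $\Gamma$, and $\Gamma(x,\cdot)$ has its unique maximum at $\delta(x)$.

Now suppose that $W(\theta,\delta^*)\ge W(\theta,\delta)$ for all $\theta$. Integrating against the finite measure $\pi_n$ shows that (3.1) also holds for $\delta^*$. That integrand is nonnegative, and its lower limit is at least $\Gamma(x,\delta(x))-\Gamma(x,\delta^*(x))$. By Fatou's lemma, $\delta^*=\delta$ a.e. □

**Remark 1.** The case $p=2$, $A=I_2$ is the estimation part of the conjecture in [11]. General results on two-dimensional location problems are given by Brown and Fox [6], and we claim no novelty for this case.

## 4. Admissibility under two losses

Comparing (2.3) at two values of $\lambda$ leads to the following equation.

**Theorem 4.1.** *Let $K_1$ and $K_2$ be cumulant functions on $\mathbb R^p$, and let $t>0$. Suppose that*

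$$
\nabla K_2\{u+t\nabla K_1(u)\}=\nabla K_1(u) \tag{4.1}
$$

*for all $u$ in a set of positive Lebesgue measure. Then $K_1$ and $K_2$ are polynomials of degree at most two. That is, both underlying measures are multiples of possibly singular normal distributions.*

The proof is in the Appendix. We can now state the main result.

**Theorem 4.2.** *Let $p\ge1$ and $0\le\lambda_1<\lambda_2$.*

(i) *Let $\delta_j$ be generalized Bayes under $L_{\lambda_j}$, $j=1,2$. Then either $\delta_1(x)\ne\delta_2(x)$ for almost every $x$, or $\delta_1$ and $\delta_2$ are the same affine estimator.*

(ii) *An estimator is admissible under both $L_{\lambda_1}$ and $L_{\lambda_2}$ if and only if it belongs to $\mathcal A$. It is then admissible under every $L_\lambda$.*

**Proof of Theorem 4.2.** Let $K_j$ be a cumulant function for $\delta_j$, and put $t=\lambda_2-\lambda_1$. Suppose that $\delta_1=\delta_2$ on a set $E$ of positive measure. We may assume that (2.3) holds on $E$ for both estimators.

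For $x\in E$, put $a=\delta_1(x)$ and $u=x+\lambda_1a$. Then $a=\nabla K_1(u)=\nabla K_2(u+ta)$, so $u$ solves (4.1). Thus $E$ lies in the image of the solution set of (4.1) under the smooth map $u\mapsto u-\lambda_1\nabla K_1(u)$. Smooth maps send null sets to null sets, so the solution set has positive measure.

By Theorem 4.1, $\nabla K_j(w)=\Sigma_jw+\mu_j$ with $\Sigma_j$ symmetric, and (2.3) becomes

$$
(I_p-\lambda_j\Sigma_j)\delta_j(x)=\Sigma_jx+\mu_j\quad\text{a.e.}
$$

A nonzero vector $e$ in the kernel of $I_p-\lambda_j\Sigma_j$ would force $\lambda_j>0$ and $e^T(x/\lambda_j+\mu_j)=0$ a.e., which is impossible. Hence both estimators are affine. As they agree on $E$, they coincide. This proves (i). Part (ii) follows from (i), Lemma 2.1 and Theorem 3.1. □

**Corollary 4.3.** (i) *Every nonaffine posterior mean, proper or formal, is inadmissible under every $L_\lambda$ with $\lambda>0$.*

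(ii) *If $p\ge3$, an estimator which is minimax under some loss in (1.2) is admissible under at most one loss in (1.2).*

**Proof of Corollary 4.3.** Part (i) follows from Lemma 2.1 and Theorem 4.2(i) with $\lambda_1=0$. For (ii), every member of $\mathcal A$ has an eigenvalue less than 1 when $p\ge3$. Its bias is then unbounded, so the supremum of its risk is $1/\lambda$, or $\infty$ if $\lambda=0$. This exceeds the constant risk of $X$. □

**Remark 2.** Strawderman's estimator is a posterior mean of the form $\{1-\tau(\|X\|^2)/\|X\|^2\}X$ with $\tau$ positive and bounded, so it is not affine. This settles the point raised in Remark 5 of [11]. For $0<\beta<1$ the estimator is not Bayes against the hierarchical prior or any other prior, and it is inadmissible. The same holds for the posterior mean under Stein's harmonic prior.

**Remark 3.** Theorem 4.1 also applies to the question in [16]. Under noise variance $v_j$, a posterior mean has the form $\nabla K_j(x/v_j)$. Suppose that for two variances $v_1>v_2$ and all $x$, it minimizes $\|x-a\|^2/(2v_j)+P(a)$, with one penalty $P:\mathbb R^p\to(-\infty,\infty]$ that is finite somewhere. Put $t=1/v_2-1/v_1$ and $a_0=\nabla K_1(u)$. Adding $t\|a-a_0\|^2/2$ to the first criterion at $x=v_1u$ gives, up to a constant, the second criterion at $x=v_2(u+ta_0)$. Its only minimizer is therefore $a_0$, which is (4.1). So two noise levels force both posterior means to be affine, even if the two priors differ.

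**Remark 4.** As $\lambda\to\infty$, Bayes estimators formally become posterior modes. Gribonval [12] showed that posterior means can be represented as posterior modes for other priors. Theorem 4.2(i) thus fails in this limit, although it holds for every finite $\lambda_2$.

For prediction the class of simultaneously admissible rules is smaller still.

**Theorem 4.4.** *Let $0\le\beta_1<\beta_2\le1$. A predictive density $q$ is admissible under both $D_{\beta_1}$ and $D_{\beta_2}$ if and only if $q(y|x)=\phi_{\sigma^2}(y-\theta_0)$ for some fixed $\theta_0$.*

**Proof of Theorem 4.4.** This rule is the only one with zero risk at $\theta_0$, so it is admissible under every $D_\beta$. Conversely, Lemma 2.2 gives

$$
h_1\{x+(1-\beta_1)y/\sigma^2\}=h_2\{x+(1-\beta_2)y/\sigma^2\}\quad\text{a.e.}
$$

The pair of arguments is a nonsingular linear function of $(x,y)$. Hence $h_1(u)=h_2(w)$ for almost every $(u,w)$, and both functions equal one constant, say $\theta_0/\sigma^2$. Integrating in $y$ and normalizing gives the result. □

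## 5. Strawderman's prior

Consider the proper prior under which $\theta|\omega\sim N(0,\omega I_p)$ and $\omega$ has pdf $\epsilon(1+\omega)^{-1-\epsilon}$ on $(0,\infty)$. Let $\delta_\lambda$ be its Bayes estimator under $L_\lambda$, so that $\delta_0$ is Strawderman's estimator. The next theorem covers the estimation losses for all $\beta\in[0,1]$.

**Theorem 5.1.** *Let $p\ge5$, $0<\epsilon\le1/20$ and $0\le\lambda\le1/4$. Under $L_\lambda$, the estimator $\delta_\lambda$ is admissible and dominates $X$, and hence is minimax. It is inadmissible under every other loss in (1.2).*

**Proof of Theorem 5.1.** The estimator $X$ is minimax by Theorem 3.1 of [11], and the last assertion will follow from Corollary 4.3(ii). The case $\lambda=0$ is in [19], so let $\lambda>0$.

Put $m=\pi*\phi_v$, $T=\|z\|^2$ and $\alpha=p/2+\epsilon$. Substituting $B=1/(v+\omega)$ gives

$$
m(z)\propto\int_0^{1/v}B^{\alpha-1}(1+sB)^{-1-\epsilon}e^{-TB/2}\,dB.
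$$

Thus $\nabla\log m(z)=-b(T)z$, where $b(T)$ is the mean of $B$ under the normalized integrand. The last two factors decrease in $B$, so $b\le\alpha/\{(\alpha+1)v\}$. The density of $U=TB$ is proportional to

$$
U^{\alpha-1}e^{-U/2}(1+sU/T)^{-1-\epsilon}I_{[0<U<T/v]}.
$$

This family has an increasing likelihood ratio in $T$, and tends to a gamma density with mean $2\alpha$. Hence $Tb(T)$ is nondecreasing and at most $2\alpha$. Writing $\rho=sb(T)$, we obtain

$$
0<\rho\le\frac{\alpha}{4(\alpha+1)},\qquad sTb'(T)\ge-\rho,\qquad \frac{\rho^2T}{2s}\le\alpha\rho. \tag{5.1}
$$

The map $z\mapsto(1+\rho)z$ is the gradient of $\|z\|^2/2-s\log m(z)$. Its Jacobian matrix has the eigenvalue $1+\rho$ with multiplicity $p-1$, and the further eigenvalue $1+\rho+2sTb'\ge1-\rho\ge3/4$. It is therefore a diffeomorphism of $\mathbb R^p$, and $\log m(z)-\|z-x\|^2/(2s)$ has its unique maximum where $x=(1+\rho)z$. By (2.5), the Bayes estimator is

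$$
\delta_\lambda(x)=x-b(\|z\|^2)z,\qquad\text{where } x=\{1+sb(\|z\|^2)\}z .
$$

Being the unique Bayes estimator under a bounded loss, it is admissible.

We now change variables from $x$ to $z$, a multivariate form of the substitution that proves Theorem 5.2 of [11]. By (2.5) and (5.1),

$$
W(\theta,\delta_\lambda)\ge v^{p/2}\int\phi_v(z-\theta)e^{\ell(\rho)}dz,\qquad \ell(\rho)=(p-1)\log(1+\rho)+\log(1-\rho)-\alpha\rho .
$$

The function $\ell$ is concave and $\ell(0)=0$. If $p=5$, then $\alpha\le2.55$, $\rho<0.18$ and $\ell(0.18)>0.463-0.459>0$. If $p\ge6$, then $\rho<1/4$ and $\ell(1/4)>0.098p-0.524>0$. In both cases $\ell(\rho)>0$ for all $z$, so $W(\theta,\delta_\lambda)>v^{p/2}=W(\theta,X)$. □

## 6. Summary and conclusion

One estimator can dominate the sample mean under all divergence losses, and one prior can produce an admissible improvement under each of them. No improvement is admissible under two of them, because the estimators admissible under two losses are exactly the affine ones in $\mathcal A$. For predictive densities, admissibility under two losses excludes any dependence on the data.

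Our inadmissibility proofs are not constructive, and they do not measure the possible gain. It would be of interest to exhibit an estimator dominating Strawderman's under BH loss. We also leave open the unbounded losses with $\beta\notin[0,1]$ and the case of unknown variance.

## Appendix

We begin with a version of Stein's necessary condition for admissibility [20]. Let $\mathcal D$ be a compact convex set, and let $W:\mathbb R^p\times\mathcal D\to[0,1]$ be affine and continuous in its second argument. Call $d_0$ *undominated* if $W(\cdot,d)\ge W(\cdot,d_0)$ implies $W(\cdot,d)=W(\cdot,d_0)$.

**Lemma A.1.** (a) *If $W$ is also continuous in $\theta$, then for each $d$ there is an undominated $d_0$ with $W(\cdot,d_0)\ge W(\cdot,d)$.*

(b) *If $d_0$ is undominated, there are finitely supported measures $\pi_n$ with $\pi_n(\{0\})=1$ such that $\int\{W(\theta,d)-W(\theta,d_0)\}\pi_n(d\theta)\le2^{-n}$ for all $d$.*

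**Proof of Lemma A.1.** For (a), take a dense sequence $\theta_j$ and maximize $\sum_j2^{-j}W(\theta_j,\cdot)$ over the compact set $\{d':W(\cdot,d')\ge W(\cdot,d)\}$.

For (b), put $c(\theta)=W(\theta,d_0)+2^{-n}I_{[\theta=0]}$. No $d$ satisfies $W(\cdot,d)\ge c$ everywhere. By compactness, there is a finite set $\Theta_0\ni0$ on which no $d$ does so. The vectors in $\mathbb R^{\Theta_0}$ lying below some $W(\cdot,d)$ form a closed convex set that misses $c$. Strict separation gives weights $w_\theta$, necessarily nonnegative, with

$$
\sum w_\theta W(\theta,d)<\sum w_\theta W(\theta,d_0)+2^{-n}w_0\quad\text{for all }d.
$$

Taking $d=d_0$ shows that $w_0>0$. Divide by $w_0$. □

**Proof of Lemma 2.1.** For $\lambda=0$ this is Theorem 3.1.1 of [4]. Let $\lambda>0$, and let $\mathcal D$ be the set of measures on $\mathbb R^p\times\mathbb R^p$ whose first marginal is at most Lebesgue measure. These are the measures $\kappa(x,da)\,dx$ with $\kappa$ a subprobability kernel. The set $\mathcal D$ is convex and vaguely compact. The function

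$$
W(\theta,\kappa)=\iint\phi(x-\theta)e^{-\lambda\|a-\theta\|^2/2}\kappa(x,da)\,dx
$$

is continuous in $\theta$. It is vaguely continuous in $\kappa$, because the integral outside a large compact set is small uniformly over $\mathcal D$.

It is enough to show that every undominated $\kappa$ is a nonrandomized generalized Bayes estimator. Indeed, Lemma A.1(a) then shows that an admissible estimator has the same risk as an undominated rule, and so is itself undominated.

An undominated $\kappa$ has total mass one for almost every $x$, since any missing mass could be placed at $a=0$. Take $\pi_n$ from Lemma A.1(b), with corresponding $K_n$, $\psi_n$ and $H_n$ as in Section 2. Since $\pi_n(\{0\})=1$, we have $H_n(x)\ge K_n(x)\ge0$. By (2.2),

$$
\iint\phi(x)(1-e^{\psi_n-H_n})\,\kappa(x,da)\,dx\le\iint\phi(x)(e^{H_n}-e^{\psi_n})\,\kappa(x,da)\,dx\le2^{-n}.
$$

Summing over $n$ shows that

$$
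H_n(x)-\psi_n(x,a)\to0\quad\text{for }\kappa\text{-almost every }(x,a). \tag{A.1}
$$

Fix one such pair $(x_0,a_0)$, and put $w_0=x_0+\lambda a_0$. By (A.1), there is a constant $C$ with

$$
K_n(x_0+\lambda a)-K_n(w_0)\le C+\lambda\|a\|^2/2\quad\text{for all }n\text{ and }a.
$$

The moment generating functions of the probability measures $e^{w_0^T\theta-K_n(w_0)}\nu_n(d\theta)$ are thus bounded in $n$ at every point. By tightness and uniform integrability, a subsequence of $K_n-K_n(w_0)$ converges pointwise to a cumulant function $K$. Passing to the limit in (A.1), we find that $\kappa(x,\cdot)$ is concentrated on the maximizers of $\psi(x,\cdot)$ for almost every $x$. By (2.4), it is a point mass. □

**Proof of Lemma 2.2.** Put $\gamma=1-\beta$. For $\beta=0$, Theorem 5 of [7] says that $q$ is a formal posterior predictive density. So $q(y|x)=c(x)\phi_{\sigma^2}(y)\exp K(x+y/\sigma^2)$ for a cumulant function $K$, as required.

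For $\beta=1$, an admissible $q$ has finite risk at some $\theta$, so $q(\cdot|x)$ has a mean $\delta(x)$ for almost every $x$. The identity

$$
D_1(\theta,q)=D_1(\delta,q)+\|\delta-\theta\|^2/(2\sigma^2)
$$

then forces $q(y|x)=\phi_{\sigma^2}\{y-\delta(x)\}$. Take $h=\delta/\sigma^2$.

For $0<\beta<1$, let $\mathcal D$ consist of the functions $r(x,y)\ge0$ with $\int r^{1/\beta}dy\le1$ for almost every $x$. This is a closed, bounded, convex subset of $L^{1/\beta}(e^{-\|x\|}dx\,dy)$, so it is weakly compact. The functional

$$
W(\theta,r)=\iint\phi(x-\theta)\phi_{\sigma^2}^\gamma(y-\theta)\,r(x,y)\,dx\,dy
$$

is linear and continuous in $r$ by Hölder's inequality. Each $r\in\mathcal D$ lies below the $\beta$th power of a predictive density, so $q^\beta$ is undominated.

Take $\pi_n$ from Lemma A.1(b), and let $K_n\ge0$ be the cumulant function of $e^{-(1+\gamma/\sigma^2)\|\theta\|^2/2}\pi_n(d\theta)$. Define

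$$
q_n(y|x)=J_n(x)^{-1}\phi_{\sigma^2}(y)\exp\{K_n(x+\gamma y/\sigma^2)/\gamma\},
$$

where $J_n\ge1$ is the normalizing constant. Then $\int W(\theta,r)\,\pi_n(d\theta)=\iint\phi(x)J_n^\gamma q_n^\gamma r\,dy\,dx$. Comparing $r=q_n^\beta$ with $r=q^\beta$ gives

$$
\iint\phi(x)J_n^\gamma(x)\,(\gamma q_n+\beta q-q_n^\gamma q^\beta)\,dy\,dx\le2^{-n}.
$$

The last factor is a nonnegative convex function of $q_n$ that vanishes only at $q_n=q$. Hence $q_n\to q$ a.e.

Fix $x_0$ at which this convergence holds for almost every $y$. The convex functions $k_n=K_n/\gamma-\log J_n(x_0)$ converge a.e. to limits in $[-\infty,\infty)$, and the limit is finite at some point $w_1$. They are uniformly bounded above on compact sets, since each such set lies in a simplex whose vertices are points of convergence. They are uniformly bounded below there because $k_n(w)\ge2k_n(w_1)-k_n(2w_1-w)$. So they converge everywhere to a finite convex function $k$. It follows that $q(y|x)=c(x)\phi_{\sigma^2}(y)\exp k(x+\gamma y/\sigma^2)$ a.e., with $c(x)>0$ since $q(\cdot|x)$ is a pdf. Take $h=\gamma\nabla k/\sigma^2$. □

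**Proof of Lemma 2.3.** Let $m=f^2*\phi_v$, $u=s(a-x)\neq0$ and $c=e^{-\|u\|^2/(2s)}$. By (2.5),

$$
\Gamma_\pi(x,a)-\Gamma_\pi(x,x)=v^{p/2}\{c\,m(x+u)-m(x)\}.
$$

Minkowski's inequality gives $m^{1/2}(x+u)\le m^{1/2}(x)+d$, where

$$
d^2=\int\{f(x+y+u)-f(x+y)\}^2\phi_v(y)\,dy\le\|u\|^2\int_0^1\!\!\int\|\nabla f(x+y)\|^2\phi_v(y-ru)\,dy\,dr.
$$

By the Cauchy–Schwarz inequality, $c\,m(x+u)-m(x)\le cd^2/(1-c)$. Since $T/(e^T-1)\le e^{-T/2}$ for $T>0$, we have $c\|u\|^2/(1-c)\le2s\,e^{-\|u\|^2/(4s)}$. Also,

$$
\frac{\|u\|^2}{4s}+\frac{\|y-ru\|^2}{2v}\ge\frac{\|ru\|^2+\|y-ru\|^2}{4}\ge\frac{\|y\|^2}8 .
$$

Therefore, uniformly in $u$,

$$
c\,m(x+u)-m(x)\le2s(2\pi v)^{-p/2}\int\|\nabla f(x+y)\|^2e^{-\|y\|^2/8}dy.
$$

Integrating over $x$ completes the proof. □

**Proof of Theorem 4.1.** Both sides of (4.1) are real analytic, so it holds on all of $\mathbb R^p$. Let $M_j$ be the entire extension of $e^{K_j}$, and let $\Omega_j=\{w\in\mathbb C^p:M_j(w)\ne0\}$. Each $\Omega_j$ is open and connected and contains $\mathbb R^p$. Hence holomorphic functions on $\Omega_j$ that agree on $\mathbb R^p$ agree throughout $\Omega_j$. Define

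$$
g_j=\nabla M_j/M_j,\qquad F(u)=u+tg_1(u)\quad(u\in\Omega_1),\qquad G(w)=w-tg_2(w)\quad(w\in\Omega_2).
$$

On $\mathbb R^p$, the map $F$ is the gradient of a strongly convex function and so is a diffeomorphism. By (4.1), $G$ is its inverse there.

We use the following fact twice.

$(*)$ *If $M_j\circ c$ has winding number zero about the origin for every closed curve $c$ in $\Omega_j$, then $M_j$ has no zeros.*

To see this, suppose that $M_j(u_0)=0$. The entire function $\zeta\mapsto M_j(\zeta u_0)$ vanishes at 1 but not at 0. On a circle $|\zeta|=R>1$ free of its zeros, its winding number is positive by the argument principle.

*Step 1: if $u\in\Omega_1$ and $F(u)$ is real, then $u$ is real.* By analytic continuation of (4.1),

$$
(\nabla M_2)(F(u))=M_2(F(u))\,g_1(u),\qquad u\in\Omega_1.
$$

If $F(u)$ is real, then the left side is real and $M_2(F(u))>0$. So $g_1(u)$ is real, and so is $u=F(u)-tg_1(u)$.

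*Step 2: $M_1$ has no zeros.* For $u=\xi+i\eta\in\Omega_1$, put

$$
\Phi(u)=\tfrac12\|\eta\|^2+t\{K_1(\xi)-\log|M_1(\xi+i\eta)|\}.
$$

By (2.1), $\Phi\ge\|\eta\|^2/2$, and $\Phi=0$ when $\eta=0$. The Cauchy–Riemann equations give

$$
\nabla_\eta\Phi=\eta+t\operatorname{Im}g_1(u)=\operatorname{Im}F(u).
$$

By Step 1, this gradient is nonzero whenever $\eta\ne0$.

Let $c$ be a closed curve in $\Omega_1$. For suitable $R$ and $C$, it lies in

$$
Q=\{u\in\Omega_1:\|\xi\|\le R,\ \Phi(u)\le C\}.
$$

On $Q$ we have $\|\eta\|^2\le2C$ and $|M_1(u)|\ge e^{-C/t}M_1(\xi)$. Hence $Q$ is a compact subset of $\Omega_1$. The flow

$$
\dot\xi=0,\qquad\dot\eta=-\nabla_\eta\Phi
$$

does not increase $\Phi$. Started in $Q$, it therefore exists for all positive times and stays in $Q$.

Choose $\varepsilon>0$ so small that $\operatorname{Re}M_1>0$ on $\{\|\xi\|\le R,\ \|\eta\|^2\le2\varepsilon\}$. On the compact set $Q\cap\{\Phi\ge\varepsilon\}$ we have $\eta\ne0$, so $\|\nabla_\eta\Phi\|^2\ge d$ there for some $d>0$. By time $C/d$, the flow has carried all of $Q$ into $\{\Phi\le\varepsilon\}$, where $\operatorname{Re}M_1>0$. It thus deforms $c$, within $\Omega_1$, to a curve whose image under $M_1$ lies in the right half-plane. The winding number of $M_1\circ c$ is therefore zero. By $(*)$, $M_1$ has no zeros, and $K_1$ extends to an entire function.

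*Step 3: $M_2$ has no zeros.* The function

$$
\Psi(w)=K_1(G(w))+\frac t2\,g_2(w)^Tg_2(w)
$$

is now holomorphic on $\Omega_2$; the transpose involves no conjugation. For real $w$, (4.1) gives $\nabla K_1(G(w))=g_2(w)$, and so

$$
\nabla\Psi=(I_p-t\nabla^2K_2)g_2+t(\nabla^2K_2)g_2=\nabla K_2,
$$

where $\nabla^2$ denotes the Hessian matrix. Hence $M_2$ is a constant multiple of $e^\Psi$ on $\mathbb R^p$, and therefore on $\Omega_2$. All the winding numbers in $(*)$ vanish. So $M_2$ has no zeros, and $K_2$ is entire.

*Step 4: growth.* For real $w$, differentiating $F(G(w))=w$ gives

$$
I_p-t\nabla^2K_2(w)=\{I_p+t\nabla^2K_1(G(w))\}^{-1},
$$

which is positive definite. Thus $\nabla^2K_2\le I_p/t$ on $\mathbb R^p$. By (2.1),

$$
\operatorname{Re}K_2(w)\le K_2(\operatorname{Re}w)\le C'(1+\|w\|^2),\qquad w\in\mathbb C^p.
$$

The Borel–Carathéodory inequality, applied on each complex line through the origin, shows that $K_2$ is a polynomial of degree at most two. Then $G$ is affine, so its inverse $F$ is affine, and $K_1$ also has degree at most two. □
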